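\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\conv{\mathop{\rm conv}}
\def\diag{\mathop{\rm diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.96\textwidth}{#1}}\end{center}}

\begin{document}

\title{Exact convergence in batch mode active learning for parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When responses are costly, an informative batch of $n$ units out of $N$ can be chosen by solving a design problem with bounded weights. Zheng, Tian and Wang (2023) gave an algorithm whose criterion value tends to the optimum of this problem, where each iteration solves a smaller design problem. In this paper, the limit is replaced by termination at an exact optimum, with explicit bounds on the expected number of iterations. For a model with $k$ parameters, the results are as follows: $(i)$ For arbitrary data, $O(k^2n\log^2N)$ iterations suffice; $(ii)$ For information matrices with $L$-bit entries, $O(k^8(L+\log N)\log N)$ iterations suffice, whatever the batch size; $(iii)$ Each iteration optimizes only $O(k^4)$ weights; $(iv)$ The bounds involve no tolerance and do not depend on the criterion, which may be any information function, including the E-criterion; $(v)$ Neither bound holds for the earlier algorithm, which can need $2^{k-1}-1$ iterations, and about $n/2$ iterations when $k=2$ and $L=O(\log n)$.
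\end{abstract}

\section{Introduction.}\label{intro}
In batch mode active learning, the explanatory variables of a large pool of units are known, and the budget pays for the responses of only some of them. If the goal is to estimate the parameters of a model, the choice of the batch is a problem in design of experiments. Its combinatorial form is hard, so one usually solves a continuous relaxation. The solution of the relaxation suggests a batch, and its optimal value gives a lower bound on the efficiency of every batch. This paper asks how many iterations are needed to find that solution.

Let $M_1,\ldots,M_N$ be the information matrices of the $N$ units for a parameter $\theta\in\R^k$. They are nonnegative definite, of arbitrary rank, and their sum is positive definite. The quantity of interest is $g(\theta)\in\R^q$, whose Jacobian $G$ has rank $q$. For a vector of weights $w$, write
\[
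M(w)=\sum_{i=1}^Nw_iM_i,\qquad \Sigma_g(w)=GM(w)^{-1}G^T .
\]
The criteria of \citet{kiefer} are $\Phi_p(\Sigma)=(q^{-1}Tr\,\Sigma^p)^{1/p}$. The case $p=1$ is the A-criterion, and the limits $p=0$ and $p=\infty$ are the D- and E-criteria. For a batch of size $n$, the relaxed problem is
\begin{equation}\label{eq:relax}
\min_w\ \Phi_p(\Sigma_g(w))\quad\mbox{subject to}\quad 0\leq w_i\leq 1/n,\quad \sum_{i=1}^Nw_i=1 .
\end{equation}
We allow any real $n$ with $1\leq n<N$, so a general upper bound $\epsilon=1/n$ is covered.

\citet{ztw} proposed the following method, their Algorithm 2, which we call the steepest gradient (SG) algorithm. At the current weights, it finds the $n$ units with the largest leverage scores, that is, the largest values of $-\partial\Phi_p/\partial w_i$. A weight is frozen if it equals $1/n$ and its unit is among these $n$, or if it equals $0$ and its unit is not. Problem (\ref{eq:relax}) is then solved exactly in the other weights, which may number $2n$ or more. Their main result, Theorem 5, states that for $p<\infty$ the iterates satisfy
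\begin{equation}\label{eq:old}
\lim_{t\rightarrow\infty}\Phi_p(\Sigma_g(w^t))=\min_w\Phi_p(\Sigma_g(w)).
\end{equation}
No bound on $t$ is given, and the constant in the proof depends on the data and on the criterion.

We keep the same unit of work, the exact solution of a restricted design problem, and change the way the restricted problems are chosen. Ours have $O(k^4)$ weights, however large $n$ and $N$ are. The resulting randomized algorithm stops at an exact solution of (\ref{eq:relax}), and its expected number of iterations is
\begin{equation}\label{eq:new}
O\Big(\min\big\{k^2n\log(eN/n),\ k^8(L+\log N)\big\}\,\log N\Big).
\end{equation}
Here $L$ is the number of bits in the entries of the $M_i$, with $L=\infty$ allowed, and the implied constant is absolute.

Section \ref{sec:lit} places (\ref{eq:new}) among earlier results. Section \ref{sec:dual} introduces the restricted problems and the cuts given by their duals. Section \ref{sec:main} presents two algorithms, one for each term of the minimum, and proves the bounds. Section \ref{sec:ex} gives examples on which the SG algorithm violates each bound.

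\section{Literature review}\label{sec:lit}
Designs with bounded weights were studied by \citet{wynn} and \citet{sahm}, among others, and \citet{herzog} compare first-order and active set methods for them. The proof of (\ref{eq:old}) builds on the analysis of unbounded designs by \citet{ybt}. The most direct continuation of \citet{ztw} is \citet{yang26}. Under an additional assumption on the iterates, they prove the limit (\ref{eq:old}) for an exchange algorithm, together with a cost of $O(nN^2k^2)$ for a fixed positive tolerance. For unbounded designs, \citet{schmid} prove termination within a positive tolerance. \citet{acg} prove finite termination of a column generation method for the D-criterion, using the fact that the pool has finitely many subsets. The separate question of rounding the relaxed solution is treated by \citet{lwz} and in the references there.

Rates of convergence are available from convex optimization. Variants of the Frank--Wolfe method converge linearly on polytopes \citep{lj,zhao,garber}, with constants that depend on the conditioning of the problem. Cutting plane methods \citep{gls} need a number of steps proportional to the logarithm of the inverse tolerance. All these bounds tend to infinity as the tolerance tends to zero. On the other hand, a method that terminates exactly need not do so quickly, as \citet{dhr} showed for Wolfe's method.

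The closest results on exact termination come from computational geometry. Prune and search \citep{megiddo,zemel} solves linear programs and $\ell_1$ regression in linear time in fixed dimension, with constants at least exponential in the dimension. The algorithm of \citet{clarkson}, see also \citet{gw}, solves a problem whose optimum is determined by $\delta$ of the $N$ points in $O(\delta\log N)$ iterations, each on $O(\delta^2)$ points. For unbounded designs, $\delta=O(k^2)$. In (\ref{eq:relax}), however, at least $n$ units carry positive weight, so a direct application needs subproblems on the order of $n^2$ units. This is the whole pool once $n$ is of order $\sqrt N$. \citet{bdw} meet the same obstacle for support vector machines, where $\delta$ grows with the number of outliers.

We use Clarkson's algorithm as a subroutine, and Lemmas \ref{lem:basis} and \ref{lem:clarkson} are its standard analysis in our setting. The proof of Theorem \ref{thm:one} uses exponential tilting of a sampling distribution, as in the cross-entropy method \citep{rubinstein}, and the potential argument behind multiplicative updates \citep{littlestone}. It also relies on an inequality of \citet{feige}. The idea that exact local optimization gives finite termination appears, for Euclidean balls, in \citet{brox}. The proof of Theorem \ref{thm:two} uses the accuracy certificates of \citet{nor}, the identification of variables from approximate solutions in the spirit of \citet{tardos}, and a lattice potential similar to that of \citet{jiang}.

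What is new is the construction of neighborhoods that have few vertices and still give deep cuts. To our knowledge, this leads to the first bounds for (\ref{eq:relax}) that $(i)$ concern the exact optimum, $(ii)$ are polynomial in $k$ and polylogarithmic in $N$, $(iii)$ use subproblems whose size depends only on $k$, and $(iv)$ hold uniformly over all information functions. These are worst-case guarantees. The constants have not been optimized, and we make no claim about running times on typical data.

\section{The dual point of view}\label{sec:dual}
An {\it information function} is a nonnegative, concave, positively homogeneous and upper semicontinuous function $\psi$ on the nonnegative definite $k\times k$ matrices. For $0\leq p\leq\infty$, the function $1/\Phi_p(GM^{-1}G^T)$ extends to an information function, which vanishes where $g(\theta)$ is not estimable \citep[Chapters 5 and 6]{puk}. With $u=nw$, problem (\ref{eq:relax}) is therefore a special case of
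\begin{equation}
\max_{u\in{\cal U}}\psi(M(u)),\qquad {\cal U}=\Big\{u\in[0,1]^N:\sum_{i=1}^Nu_i=n\Big\}.\tag{P}
\end{equation}
From now on $\psi$ is any information function. It need not be differentiable, and the optimal matrix may be singular. Put
\[
m=k(k+1)/2+2,
\]
and assume $N\geq m$. The uniform point $u^0=(n/N,\ldots,n/N)$ lies in ${\cal U}$, and $M(u^0)$ is positive definite.

For a finite set $V\subset[0,1]^N$, consider the best feasible mixture of $u^0$ and the points of $V$:
\begin{equation}
\max\big\{\psi(M(u)):\ u\in{\cal U}\cap\conv(V\cup\{u^0\})\big\}.\tag{P-$V$}
\end{equation}
This is a design problem with $|V|+1$ weights, one additional linear equation, and no upper bounds. Let ${\cal Y}$ be the closed convex set of symmetric matrices $Y$ such that $Tr(YM)\geq\psi(M)$ for all nonnegative definite $M$. With a triple $(Y,c,v)\in{\cal Y}\times\R\times\R$ we associate the affine function
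\[
\ell(u)=Tr(YM(u))-c\Big(\sum_{i=1}^Nu_i-n\Big)-v .
\]
The definition of ${\cal Y}$ gives
\begin{equation}\label{eq:valid}
\ell(u)\geq\psi(M(u))-v,\qquad u\in{\cal U}.
\end{equation}
The dual of (P-$V$) has $m$ real variables and reads
\begin{equation}
\min\big\{v:\ Y\in{\cal Y},\ \ \ell(u)\leq0\mbox{ for all }u\in V\cup\{u^0\}\big\}.\tag{D-$V$}
\end{equation}

\begin{lemma}\label{lem:dual}
Problems (P-$V$) and (D-$V$) both have solutions, and their optimal values agree.
\end{lemma}
\begin{proof}
The feasible matrices of (P-$V$) form a polytope ${\cal M}$, on which $\psi$ attains its maximum at some $\hat M$. By (\ref{eq:valid}), every feasible triple has $v\geq\psi(\hat M)$. The polytope contains $M(u^0)$, an interior point of the domain of $\psi$. Hence $\psi$ has a supergradient $Y$ at $\hat M$ such that $\hat M$ maximizes $Tr(YM)$ over ${\cal M}$ \citep[Theorem 27.4]{rock}. The supergradient inequality at $0$ and at $2\hat M$ gives $Tr(Y\hat M)=\psi(\hat M)$, and so $Y\in{\cal Y}$. The maximization of $Tr(YM)$ over ${\cal M}$ is a linear program in the mixture weights. If $c$ is its optimal multiplier for the equation $\sum_iu_i=n$, then $(Y,c,\psi(\hat M))$ is feasible for (D-$V$).
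\end{proof}

Among the solutions of (D-$V$) we always take the unique one that minimizes $Tr(Y^2)+c^2$. Its affine function is called the {\it cut} of $V$ and is denoted by $\ell_V$. If $\hat M$ is positive definite and $\psi$ is differentiable there, then $Y$ is the gradient of $\psi$, and $c$ is the point nearest to zero in an explicit interval. For $\Phi_p$, the coefficient $Tr(YM_i)-c$ of $u_i$ is then a multiple of the leverage score minus a threshold.

By an {\it iteration} we mean the exact solution of one pair (P-$V$), (D-$V$) with $|V|\leq6m^2$, including this choice of the dual solution. All other work is counted in operations on real numbers, among which we include square roots, exponentials, logarithms and uniform random draws.

Each of our algorithms stores the best primal solution found so far, called the {\it record}. A point $u\in{\cal U}$ is {\it superior} if its criterion value is strictly larger than that of the record. The set of superior points can only shrink, and (\ref{eq:valid}) shows that
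\begin{equation}\label{eq:sup}
\ell(u)>0\quad\mbox{for every superior $u$ and every cut $\ell$ computed so far.}
\end{equation}
To prove that the record solves (P), we shall show that no superior point is left.

\begin{lemma}\label{lem:basis}
(i) Every $V$ has a subset $B$ with $|B|\leq m$ and the following property: if $V'\subset V$ and $\ell_{V'}\leq0$ on $B$, then (D-$V'$) and (D-$V$) have the same selected solution.\\
(ii) Let $V_1,\ldots,V_{r+1}$ be independent and identically distributed random subsets of a fixed finite set in $[0,1]^N$. The probability that the cut of $V_1\cup\cdots\cup V_r$ is positive somewhere on $V_{r+1}$ is at most $m/(r+1)$.
\end{lemma}
\begin{proof}
Order the triples lexicographically by $(v,Tr(Y^2)+c^2)$. Let ${\cal C}\subset\R^m$ be the set of triples that have $Y\in{\cal Y}$, satisfy $\ell(u^0)\leq0$, and are strictly better than the solution for $V$. This set is convex. The half-spaces $\ell(u)\leq0$, $u\in V$, have a common point, but none in ${\cal C}$. By Helly's theorem, there are at most $m$ of them with no common point in ${\cal C}$. Let $B$ index these. The solution for $V$ is then also the solution for $B$. If $V'\subset V$, the solution for $V'$ is at least as good. If it is also feasible for $B$, the two coincide by uniqueness. This proves $(i)$.

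For $(ii)$, apply $(i)$ to the union of all $r+1$ sets, and choose at most $m$ of the sets that together cover $B$. Omitting any other set $V_j$ leaves the cut unchanged, and thus nonpositive on $V_j$. The claim follows by exchangeability.
\end{proof}

Lemma \ref{lem:basis} allows us to compute the cut of a large set by the method of \citet{clarkson}.

\algbox{
{\bf Algorithm 1} (The cut of a set $V$)

{\bf Step 1:} Initialization. Give multiplicity one to each point of $V$.

{\bf Step 2:} Optimization. Draw $6m^2$ points independently, with probabilities proportional to the multiplicities. Call the resulting set $V'$, and solve (P-$V'$) and (D-$V'$).

{\bf Step 3:} Check. If $\ell_{V'}\leq0$ on $V$, return $\ell_{V'}$. Otherwise, double the multiplicities of the points with $\ell_{V'}>0$, provided that they carry at most the fraction $1/(3m)$ of the total. Whether or not they were doubled, go to Step 2.
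}

\begin{lemma}\label{lem:clarkson}
Algorithm 1 returns $\ell_V$, and its expected number of iterations is at most $6m\log|V|+2$.
\end{lemma}
\begin{proof}
The output is $\ell_V$ by Lemma \ref{lem:basis}$(i)$. By Lemma \ref{lem:basis}$(ii)$ and Markov's inequality, each iteration stops or doubles with conditional probability at least $1/2$. By Lemma \ref{lem:basis}$(i)$, every doubling affects a point of $B$. After $t\geq1$ doublings we therefore have $2^{t/m}\leq|V|(1+1/(3m))^t$, which gives $t\leq3m\log|V|$.
\end{proof}

We could solve (P) by taking for $V$ all the vertices of ${\cal U}$, but there are far too many to list. We must work with short lists, and their cuts are only known to be positive at superior points, possibly by an arbitrarily small amount. This raises two questions.
\begin{enumerate}
\item Is there a short list whose cut makes a fixed amount of progress, for any data and any criterion?
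\item Can the progress be made so large that the number of cuts does not depend on $n$?
\end{enumerate}
The next section answers the first question in general, and the second for data of finite precision.

\section{Exact $\Phi_p$ optimality}\label{sec:main}
For a binary vector $\sigma$, let ${\cal N}(\sigma)$ consist of $\sigma$ and the vectors obtained by changing one of its coordinates. In terms of samples, one unit is added or removed. For $\pi\in[0,1]^N$, let $P_\pi$ be the distribution of a binary vector with independent coordinates and mean $\pi$. The following lemma is the key to the first question.

\begin{lemma}\label{lem:flip}
For every affine function $\ell$ and every $\pi\in[0,1]^N$,
\[
P_\pi\Big(\max_{u\in{\cal N}(\sigma)}\ell(u)\geq\ell(\pi)\Big)\geq\frac1{15}.
\]
\end{lemma}
\begin{proof}
We use Theorem 1 of \citet{feige}: if $X$ is a finite sum of independent nonnegative random variables, each with mean at most one, then $P(X<\E X+\delta)\geq\min\{\delta/(1+\delta),1/13\}$ for every $\delta>0$.

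Ignore the coordinates on which $\ell$ does not depend, and order the others so that the absolute values of their coefficients are $\alpha_1\geq\alpha_2\geq\cdots>0$. Let $\xi_i=1$ if changing $\sigma_i$ would increase $\ell$, and $\xi_i=0$ otherwise. With $\ell^*$ the maximum of $\ell$ on $[0,1]^N$, we have
\[
\ell(\sigma)=\ell^*-\sum_i\alpha_i\xi_i,\qquad \ell(\pi)=\ell^*-\mu,\qquad \mu=\sum_i\alpha_i\E\xi_i .
\]
Let $J$ be the first index with $\xi_J=1$, or $J=\infty$ if there is none. If $J=\infty$, the event in the lemma occurs. If $J=j$, changing $\sigma_j$ gives the value $\ell^*-X_j$, where $X_j=\sum_{i>j}\alpha_i\xi_i$ is independent of the event $\{J=j\}$. Moreover,
\[
\mu-\E X_j=\sum_{i\leq j}\alpha_i\E\xi_i\geq\alpha_jP(J\leq j).
\]
Whenever $P(J\leq j)\geq1/12$, Feige's inequality for $X_j/\alpha_j$ with $\delta=1/12$ thus gives $P(X_j\leq\mu)\geq1/13$. The values $j$ with $P(J\leq j)<1/12$ have total probability less than $1/12$. The probability in the lemma is therefore at least $(11/12)(1/13)>1/15$.
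\end{proof}

Our first algorithm maintains inclusion probabilities $\pi\in(0,1)^N$ and tilts them along the cuts. We measure the size of a step by
\begin{eqnarray*}
H(\pi,\pi')&=&\sum_{i=1}^Nh(\pi_i,\pi_i'),\qquad h(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)},\\
KL(\pi',\pi)&=&\sum_{i=1}^N\Big\{\pi_i'\log\frac{\pi_i'}{\pi_i}+(1-\pi_i')\log\frac{1-\pi_i'}{1-\pi_i}\Big\}.
\end{eqnarray*}
The Hellinger affinity of $P_\pi$ and $P_{\pi'}$ is $A=\prod_i(1-h(\pi_i,\pi_i'))$, so $1-H\leq A\leq e^{-H}$. The total variation distance is at most $\sqrt{1-A^2}$, and $KL\geq-2\log A$. Hence, for every event ${\cal E}$,
\begin{equation}\label{eq:hell}
|P_\pi({\cal E})-P_{\pi'}({\cal E})|\leq\sqrt{2H(\pi,\pi')},\qquad KL(\pi',\pi)\geq2H(\pi,\pi').
\end{equation}

Given a cut $\ell$, let $\beta_i$ be its coefficient of $u_i$, and define
\[
\pi_i^\lambda=\frac{\pi_ie^{\lambda\beta_i}}{1-\pi_i+\pi_ie^{\lambda\beta_i}},\qquad 0\leq\lambda<\infty .
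\]
The limit $\pi^\infty$ maximizes $\ell$ on $[0,1]^N$. The step length is chosen as follows. Put $\kappa=1/800$. The function $h_i(\lambda)=h(\pi_i,\pi_i^\lambda)$ is continuous and nondecreasing, with $h_i(0)=0$. For $1\leq i,j\leq N$, let $\lambda_{ij}$ be the smallest $\lambda$ with $h_i(\lambda)=j\kappa/(2N)$, or $\infty$ if there is none. Let $\lambda^*$ be the $N$th smallest of the $\lambda_{ij}$, counted with multiplicity. Then
\begin{equation}\label{eq:step}
H(\pi,\pi^{\lambda^*})<\kappa,\qquad\mbox{and}\qquad H(\pi,\pi^{\lambda^*})\geq\kappa/2\ \mbox{ if }\lambda^*<\infty .
\end{equation}
Indeed, let $j_i$ count the $j$ with $\lambda_{ij}<\lambda^*$. We have $\sum_ij_i\leq N-1$ and $h_i(\lambda^*)\leq(j_i+1)\kappa/(2N)$, which gives the first inequality. The second holds because at least $N$ of the $\lambda_{ij}$ are at most $\lambda^*$. Each $\lambda_{ij}$ is obtained from a quadratic equation in $e^{\lambda\beta_i/2}$, and merging the $N$ sorted rows with a heap finds $\lambda^*$ in $O(N\log N)$ operations.

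\algbox{
{\bf Algorithm 2}

{\bf Step 1:} Initialization. Set $\pi=u^0$ and $t=0$.

{\bf Step 2:} Cut. Draw $\sigma^1,\ldots,\sigma^{120m}$ independently from $P_\pi$. Use Algorithm 1 to compute the cut $\ell$ of $V=\bigcup_j{\cal N}(\sigma^j)$.

{\bf Step 3:} Update. If $\ell(\pi^\infty)\leq0$, stop. Otherwise compute $\lambda^*$. If $\ell(\pi^{\lambda^*})\leq0$, replace $\pi$ by $\pi^{\lambda^*}$ and increase $t$ by one.

{\bf Step 4:} Check. If $t\kappa>n\log(eN/n)$, stop. Otherwise go to Step 2.

On stopping, return the record.
}

\begin{theorem}\label{thm:one}
For any data and any information function, Algorithm 2 stops with probability one, and its output is an exact solution of (P). Its expected number of iterations is
\[
O\big(k^2n\log(eN/n)\log N\big).
\]
The expected number of other operations is $O(Nk^4)$ times this bound.
\end{theorem}
\begin{proof}
We first show that the output is optimal. If the algorithm stops in Step 3, then $\ell\leq0$ on $[0,1]^N$, and there is no superior point by (\ref{eq:sup}). Suppose that it stops in Step 4 and that $u$ is still superior. In each update, $\lambda^*$ is finite because $\ell(\pi^\infty)>0$. Writing $\pi'=\pi^{\lambda^*}$, a direct calculation gives
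\[
KL(u,\pi)-KL(u,\pi')=KL(\pi',\pi)+\lambda^*\{\ell(u)-\ell(\pi')\}.
\]
The last term is nonnegative, since $\ell(u)>0\geq\ell(\pi')$. By (\ref{eq:hell}) and (\ref{eq:step}), each update thus reduces $KL(u,\pi)$ by at least $\kappa$. At the start,
\[
KL(u,u^0)\leq n\log\frac Nn+(N-n)\log\frac N{N-n}\leq n\log\frac{eN}n .
\]
So $KL(u,\pi)<0$ at the end, which is impossible.

Next we count the executions of Step 2. Condition on the past, and let ${\cal E}$ be the set of binary vectors $\sigma$ such that the new cut $\ell$ is positive somewhere on ${\cal N}(\sigma)$. Lemma \ref{lem:basis}$(ii)$ gives $\E P_\pi({\cal E})<1/120$. Hence, with probability at least $1/2$,
\begin{equation}\label{eq:good}
P_\pi({\cal E})\leq1/60 .
\end{equation}
When (\ref{eq:good}) holds, (\ref{eq:hell}) and (\ref{eq:step}) yield
\[
P_{\pi^{\lambda^*}}({\cal E})<\frac1{60}+\sqrt{2\kappa}=\frac1{15}.
\]
By Lemma \ref{lem:flip}, this forces $\ell(\pi^{\lambda^*})\leq0$, so Step 3 either stops or makes an update. The expected number of executions of Step 2 is therefore at most $1600\,n\log(eN/n)+2$. Since $|V|\leq120m(N+1)$, each of them takes $O(m\log N)$ iterations in conditional expectation by Lemma \ref{lem:clarkson}.

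Finally, the matrices $M(\sigma^j)$ are formed in $O(Nm^2)$ operations, and the matrix of every other point of $V$ differs from one of them by $\pm M_i$. Once the $\beta_i$ are known, a cut is evaluated on all of $V$ in $O(Nm)$ operations. Setting up a subproblem and storing its solution take $O(Nm^2)$ operations.
\end{proof}

We turn to the second question. The idea is to identify, in each phase, a set of units whose weights are close to $0$ or $1$ at all superior points. Such a weight cannot be rounded, because it may be tiny and yet nonzero at the optimum. However, if the deviations sum to at most one, these weights jointly lie in a simplex $\conv{\cal N}(s)$, which Algorithm 1 handles exactly. The other units are handled by the ellipsoid method with a certificate in the sense of \citet{nor}. We include a proof of the form that we need.

\begin{lemma}\label{lem:ell}
Let $0<\rho<R$. There is a procedure that proposes points $z_1,z_2,\ldots\in\R^d$ and receives an arbitrary unit vector $f_t$ in reply to each $z_t$. After $T=O(d^2\log(2dR/\rho))$ proposals and $O(d^2T)$ operations, it returns weights $\lambda_t\geq0$ with sum one such that
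\begin{equation}\label{eq:cert}
\sum_{t=1}^T\lambda_tf_t^T(x-z_t)\leq\rho\qquad\mbox{whenever }\|x\|\leq R .
\end{equation}
\end{lemma}
\begin{proof}
Let $E_1$ be the ball of radius $R$ about the origin. Given the ellipsoid $E_t=\{x:(x-z_t)^TQ_t^{-1}(x-z_t)\leq1\}$, propose its center. Stop if $f_t^TQ_tf_t\leq\rho^2$. Otherwise let $E_{t+1}$ be the smallest ellipsoid containing $E_t\cap\{x:f_t^T(x-z_t)\geq0\}$. For $d=1$ this is bisection. For $d\geq2$, the standard formulas \citep[Chapter 3]{gls} give
\[
Q_{t+1}^{-1}=\frac{d^2-1}{d^2}\Big(Q_t^{-1}+\frac2{d-1}\frac{f_tf_t^T}{f_t^TQ_tf_t}\Big),\qquad \det Q_{t+1}\leq e^{-1/(d+1)}\det Q_t .
\]
An update raises $Tr(Q_t^{-1})$ by at most $2/\rho^2$. After $t$ updates, the inequality between the geometric and arithmetic means of the eigenvalues gives $e^{t/(d(d+1))}\leq1+tR^2/\rho^2$. This implies the bound on $T$.

At the last step $t=T$, the affine function $f_t^T(x-z_t)$ is at most $\rho$ on $E_t$. We now work backward. Suppose an affine function $\alpha$ with gradient $a$ is at most $\rho$ on $E_{t+1}$, and put $\mu_t=\max\{0,-f_t^TQ_ta/f_t^TQ_tf_t\}$. The function $\alpha(x)+\mu_tf_t^T(x-z_t)$ has a maximizer $x$ on $E_t$ for which $x-z_t$ is a nonnegative multiple of $Q_t(a+\mu_tf_t)$. At this point $f_t^T(x-z_t)\geq0$ and $\mu_tf_t^T(x-z_t)=0$. Hence $x\in E_{t+1}$, and the maximum is at most $\rho$. By induction, $\sum_t\mu_tf_t^T(x-z_t)\leq\rho$ on $E_1$, where $\mu_T=1$. Dividing by $\sum_t\mu_t\geq1$ gives (\ref{eq:cert}).
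\end{proof}

Let $a_i\in\R^{m-1}$ list the entries of $M_i$ on and above the diagonal, followed by a $1$. The units will be split into a decided set $D$, with labels $s\in\{0,1\}^D$, and an undecided set $U$. For nonempty $U$, let $d\geq1$ be the dimension of the span of $\{a_i:i\in U\}$. Choose a linear isomorphism from this span to $\R^d$ such that the images $b_i$ of the $a_i$ satisfy $\sum_{i\in U}b_ib_i^T=I_d$. This takes $O(Nm^2)$ operations. Put
\[
z(u)=\sum_{i\in U}(2u_i-1)b_i,\qquad Z=\{z(u):u\in[0,1]^N\},\qquad \zeta(y)=\sum_{i\in U}|b_i^Ty| .
\]
Then $\zeta(y)=\max_{x\in Z}y^Tx$, and
\begin{equation}\label{eq:round}
\|b_i\|\leq1,\qquad \|y\|\leq\zeta(y)\leq\sqrt N\|y\| .
\end{equation}
In particular, $Z$ lies in the ball of radius $\sqrt N$. Let $\eta=N^{-3}$.

\begin{lemma}\label{lem:mem}
Given $z\in\R^d$, one of the following can be found in $O(Nd^3\log N)$ operations:\\
(a) a unit vector $y$ with $y^Tz\geq(1-\eta)\zeta(y)$;\\
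(b) numbers $\tau_i$, $i\in U$, with $|\tau_i|\leq1-\eta/2$ and $\sum_{i\in U}\tau_ib_i=z$.
\end{lemma}
\begin{proof}
If $\|z\|\geq\sqrt N$, then $y=z/\|z\|$ satisfies $(a)$. Otherwise run Lemma \ref{lem:ell} with $R=1$ and $\rho=\eta/(4\sqrt N)$. For a proposal $y_t$, put
\[
\tau_i^t=(1-\eta)\,{\rm sign}(b_i^Ty_t),\qquad r_t=z-\sum_{i\in U}\tau_i^tb_i .
\]
We have $\|r_t\|\leq2\sqrt N$ and $y_t^Tr_t=y_t^Tz-(1-\eta)\zeta(y_t)$. If $y_t^Tr_t>0$ we obtain $(a)$, and if $r_t=0$ we obtain $(b)$. Otherwise reply with $f_t=r_t/\|r_t\|$.

If the procedure runs to its end, then $f_t^Ty_t\leq0$ for all $t$, and (\ref{eq:cert}) gives $\|\sum_t\lambda_tf_t\|\leq\rho$. Let $\lambda_t'$ be proportional to $\lambda_t/\|r_t\|$, with sum one. The vector $\bar r=\sum_t\lambda_t'r_t$ has norm at most $2\sqrt N\rho=\eta/2$. Therefore $\tau_i=\sum_t\lambda_t'\tau_i^t+b_i^T\bar r$ satisfies $(b)$.
\end{proof}

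In case $(b)$, define $V(\tau)$ as the set of all $u$ such that $u_D\in{\cal N}(s)$ and
\begin{equation}\label{eq:vtau}
2u_i-1=\tau_i+\frac\eta2\,b_i^Te,\qquad i\in U,
\end{equation}
where $e$ ranges over the $2d$ signed coordinate vectors of $\R^d$. This set lies in $[0,1]^N$ and has $2d(|D|+1)$ points, which satisfy $z(u)=z+\eta e/2$.

\algbox{
{\bf Algorithm 3}

{\bf Step 1:} Initialization. Let $D$ be empty and $U=\{1,\ldots,N\}$.

{\bf Step 2:} Search. If $U$ is empty, apply Algorithm 1 to ${\cal N}(s)$ and stop. Otherwise compute the $b_i$, and run Lemma \ref{lem:ell} with $R=\sqrt N$ and $\rho=\eta/(4\sqrt d)$. Apply Lemma \ref{lem:mem} to each proposal $z_t$. In case $(a)$, reply with $f_t=-y$. In case $(b)$, compute the cut of $V(\tau)$ by Algorithm 1, and form $y=\sum_{i\in U}\beta_ib_i$ from its coefficients $\beta_i$. Stop if $y=0$, and otherwise reply with $f_t=y/\|y\|$.

{\bf Step 3:} Update. Let $\bar y$ be the sum of $\lambda_tf_t$ over the proposals of case $(b)$. Stop if $\bar y=0$. Otherwise move from $U$ to $D$ every $i$ with $|b_i^T\bar y|\geq\zeta(\bar y)/N^2$, setting $s_i=1$ if $b_i^T\bar y>0$ and $s_i=0$ if not. Go to Step 2.

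On stopping, return the record.
}

\begin{theorem}\label{thm:two}
For any data and any information function, Algorithm 3 stops with probability one, and its output is an exact solution of (P). Suppose that, after multiplication by a common positive constant, all entries of the $M_i$ are integers of absolute value at most $2^L$. Then the expected number of iterations is
\[
O\big(k^8(L+\log N)\log N\big),
\]
uniformly in $n$. The expected number of other operations is $O(Nk^4)$ times this bound.
\end{theorem}
\begin{proof}
Call one execution of Steps 2 and 3 a phase. A phase that does not stop moves at least one unit to $D$, so there are at most $N$ such phases. We claim that every superior point $u$ satisfies
\begin{equation}\label{eq:inv}
\sum_{i\in D}|u_i-s_i|\leq|D|/N .
\end{equation}
This holds at the start. Assume that it holds at the beginning of a phase, and let $u$ be superior at the end of the phase. By (\ref{eq:inv}), $u_D\in\conv{\cal N}(s)$. If $U$ is empty, the cut of ${\cal N}(s)$ is nonpositive at $u$. This contradicts (\ref{eq:sup}), so the record is optimal.

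Now let $U$ be nonempty, and consider a proposal of case $(b)$ with cut $\ell$. The coefficient $\beta_i=Tr(YM_i)-c$ is a linear function of $a_i$. Since $\sum_{i\in U}b_ib_i^T=I_d$, it follows that $\beta_i=b_i^Ty$ for $i\in U$. Let $u'$ agree with $u$ on $D$ and be given by (\ref{eq:vtau}) on $U$. Then $u'\in\conv V(\tau)$, so
\[
0<\ell(u)-\ell(u')=\tfrac12\,y^T\big(z(u)-z_t-\eta e/2\big).
\]
If $y=0$ this is impossible, and stopping is correct. Otherwise choose $e$ with $y^Te\geq\|y\|/\sqrt d$ to get
\begin{equation}\label{eq:b}
f_t^T(z(u)-z_t)\geq\eta/(2\sqrt d)=2\rho .
\end{equation}
For a proposal of case $(a)$ and any $x\in(1-2\eta)Z$, (\ref{eq:round}) gives
\begin{equation}\label{eq:a}
f_t^T(x-z_t)\geq(1-\eta)\zeta(y)-(1-2\eta)\zeta(y)\geq\eta\geq2\rho .
\end{equation}
Substituting (\ref{eq:b}) and (\ref{eq:a}) in (\ref{eq:cert}), we find $\rho\geq\bar y^T(x-z(u))+2\rho$ for all $x\in(1-2\eta)Z$. If $\bar y=0$ this is impossible, and stopping is again correct. Otherwise, maximizing over $x$ gives $\bar y^Tz(u)\geq(1-2\eta)\zeta(\bar y)$. Define $s_i$ by the sign rule of Step 3 for all $i\in U$. The last inequality then reads
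\[
\sum_{i\in U}|b_i^T\bar y|\,|u_i-s_i|\leq\eta\,\zeta(\bar y).
\]
Hence the sum of $|u_i-s_i|$ over the newly decided units is at most $\eta N^2=1/N$. This proves (\ref{eq:inv}), and with it the optimality of the output.

It remains to count the phases. Let $U'$ be the undecided set after Step 3. By the choice of the threshold and (\ref{eq:round}),
\[
\sum_{i\in U'}(b_i^T\bar y)^2\leq\zeta(\bar y)^2/N^2\leq\|\bar y\|^2/N .
\]
So the matrix $\sum_{i\in U'}b_ib_i^T$ has an eigenvalue at most $1/N$. All its eigenvalues lie in $[0,1]$, and therefore
\begin{equation}\label{eq:det}
\det\sum_{i\in U'}b_ib_i^T\leq1/N .
\end{equation}

Rescaling the $M_i$ changes the $a_i$ by an invertible linear map, so for this count we may take the $a_i$ to be integer vectors. Let $\Lambda_U$ be the lattice of all integer vectors in the span of $\{a_i:i\in U\}$, and let $\bar a_i$ be the coordinate vector of $a_i$ in a basis of $\Lambda_U$. Put
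\[
\Pi(U)=\det\sum_{i\in U}\bar a_i\bar a_i^T,\qquad \Pi(\emptyset)=1 .
\]
This is a positive integer that does not depend on the basis. If $U$ and $U'$ have the same span, (\ref{eq:det}) gives $\Pi(U')\leq\Pi(U)/N$.

The span can shrink at most $m$ times, and then we still have $\Pi(U')\leq\Pi(U)$. To see this, extend a basis of $\Lambda_{U'}$ to one of $\Lambda_U$. Fix a set $I_0\subset U$ whose vectors form a basis of the larger span modulo the smaller. By the Cauchy--Binet formula, $\Pi(U')$ is the sum of the squared determinants of the bases $I\subset U'$. Each such $I$ gives a distinct basis $I\cup I_0\subset U$. Its matrix is block triangular, so its determinant is a nonzero integer multiple of that of $I$.

An integer lattice has Gram determinant at least one. Hence the initial value of $\Pi$ is at most the product of the nonzero eigenvalues of $\sum_ia_ia_i^T$, which is at most $(Nm4^L)^m$. As $m\leq N$, there are at most $3m+2mL/\log_2N+1$ phases. Each phase has $O(m^2\log N)$ proposals. By Lemmas \ref{lem:clarkson} and \ref{lem:mem}, each proposal takes an expected $O(m\log N)$ iterations and $O(Nm^3\log N)$ other operations, with the bookkeeping done as in Theorem \ref{thm:one}. Multiplying these bounds completes the proof.
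\end{proof}

Algorithm 3 does not need to know $L$. We may therefore form a hybrid algorithm, which performs the iterations of Algorithms 2 and 3 in turn and stops as soon as one of them does.

\begin{corol}
For every $0\leq p\leq\infty$ and every $g$, the hybrid algorithm returns $u$ such that $w=u/n$ solves (\ref{eq:relax}) exactly. Its expected number of iterations is bounded by (\ref{eq:new}), and each iteration optimizes at most $6m^2+1$ weights.
\end{corol}

For arbitrary real data, the bound (\ref{eq:new}) still grows with $n$. We have not obtained a bound that is polynomial in $k$ and $\log N$ alone.

\section{Examples}\label{sec:ex}
The two examples below show that a change of algorithm is necessary. We take $n$ to be an integer and run the SG algorithm as in (\ref{eq:old}), from a starting point with a positive definite information matrix. In both examples, the $n$ units with the largest leverage scores are uniquely determined at every step considered, and their total information matrix is positive definite, as \citet{ztw} require.

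\subsection{D-criterion with two parameters}
\begin{theorem}\label{thm:lin}
Let $k=2$, $g(\theta)=\theta$ and $p=0$. For each $n\geq4$, there are $N=3n$ integer information matrices with entries at most $9n^2$, and a starting point, such that the SG algorithm is not at an optimum after any $t\leq(n-1)/2$ iterations. For $t\leq n/4$, its efficiency is at most $1-1/(24n)$.
\end{theorem}
\begin{proof}
Let $K=4n^2$ and $\gamma_j=2n-j$. For $1\leq j\leq n$, take three units with the matrices
\[
A_j=\diag(2K+\gamma_j,\gamma_j),\qquad B_j=\diag(\gamma_j,2K+\gamma_j),\qquad C_j=KI_2 .
\]
For $u\in{\cal U}$ we have $M(u)=\diag(S+X,S-X)$, where
\[
S=nK+\sum_j\gamma_j(u_{A_j}+u_{B_j})\leq6n^3,\qquad X=K\sum_j(u_{A_j}-u_{B_j}).
\]
Up to a common increasing affine transformation, the leverage scores of $A_j$, $B_j$ and $C_j$ are
\begin{equation}\label{eq:scores}
S\gamma_j-KX,\qquad S\gamma_j+KX,\qquad 0 .
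\end{equation}

For $0\leq t\leq(n-1)/2$, say that $u$ is in state $t$ if the following holds, possibly with the letters $A$ and $B$ exchanged. The units $A_j$ and $B_j$ with $j\leq t$ have weight one, $A_{t+1}$ has the weight $\omega$ that solves $K^2\omega=S\gamma_{t+1}$, and the remaining mass lies on the $C_j$. The equation is linear in $\omega$, and its solution lies in $(0,1)$ because $0<S\gamma_{t+1}<K^2$ for $0\leq\omega\leq1$. We start in state $0$.

In state $t$, the scores of $A_j$ and $B_j$ are $S(\gamma_j-\gamma_{t+1})<nS$ and $S(\gamma_j+\gamma_{t+1})\geq2nS$. So the $n$ largest scores belong to the $B_j$, and the point is not optimal. The next iteration freezes $B_1,\ldots,B_t$ at one, and freezes at zero the $A_j$ with $j>t+1$ and the unused $C_j$.

Suppose $t+1\leq(n-1)/2$. The restricted problem then admits a point in state $t+1$ whose fractional unit is $B_{t+2}$. By (\ref{eq:scores}), the scores at this point are positive for the $A_j$ and $B_j$ with $j\leq t+1$, zero for $B_{t+2}$ and the $C_j$, and negative for the $B_j$ with $j>t+2$. Thus it solves the restricted problem. By strict concavity of $\log\det$, all solutions have the same matrix and hence the same scores. The signs of the scores and the value of $X$ then force every solution to be in state $t+1$. This proves the first claim.

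If $t\leq n/4$, the $C_j$ carry mass at least $n/2-1\geq n/4$. Move half of it to unused $A_j$ and half to unused $B_j$. This keeps $X$ fixed and raises $S$ to some $S'\geq S+n^2/4$. The efficiency in state $t$ is therefore at most
\[
\Big(\frac{S^2-X^2}{S'^2-X^2}\Big)^{1/2}\leq\frac S{S'}\leq1-\frac1{24n}.\qedhere
\]
\end{proof}

Taking $n=4t$ shows that (\ref{eq:old}) has no rate faster than $1/t$ uniformly over pools and batch sizes, even for two parameters. On the same data, Algorithm 3 finds the exact optimum in an expected $O(\log^2n)$ iterations of constant size.

\subsection{A single parameter of interest}
\begin{theorem}\label{thm:exp}
Let $g(\theta)=\theta_1$, so that all the $\Phi_p$ criteria coincide. For each $k\geq2$ and $n\geq1$, there are $N=n+2k-2$ information matrices and a starting point from which the SG algorithm needs $2^{k-1}-1$ iterations to reach an optimum.
\end{theorem}
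\begin{proof}
Put $d=k-1$. We use the example of \citet{km}, in the form given by \citet[Chapter 4]{chvatal}. It is a linear program
\[
\max\sum_{j=1}^{2d}c_jx_j\quad\mbox{subject to}\quad\sum_{j=1}^{2d}x_jh_j=b,\quad x\geq0,
\]
with $h_j,b\in\R^d$, a bounded feasible set, and nondegenerate feasible bases. From the slack basis, the rule that enters the variable with the largest reduced cost meets no ties and makes $2^d-1$ pivots. Scale $b$ so that $\sum_jx_j<1$ on the feasible set. Add the variable $x_0=1-\sum_{j\geq1}x_j$, with $c_0=0$ and $h_0=0$, and include the index $0$ in every basis.

Let $v_j=h_j-b$. For $0\leq j\leq2d$, take a unit with the matrix
\[
M_j=\left(\begin{array}{cc}C+c_j&Kv_j^T\\Kv_j&KI_d\end{array}\right),
\]
and add $n-1$ extra units with the matrix $\diag(C',0,\ldots,0)$. The constant $K$ is chosen below, and $C$ is then taken large enough to make every $M_j$ positive definite.

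Suppose the extra units have weight one and the others have weights $x_j$ with sum one. Write $\bar v=\sum_jx_jv_j$. The criterion $\psi$ is a Schur complement, which up to an additive constant equals
\begin{equation}\label{eq:schur}
\sum_jc_jx_j-K\|\bar v\|^2 .
\end{equation}
Up to a common positive factor, the leverage score of unit $j$ is $C+c_j-2Kv_j^T\bar v+K\|\bar v\|^2$, and that of an extra unit is $C'$. For large $C'$, the extra units always have the largest scores and remain frozen.

For a feasible basis $B$ with simplex multipliers $y_B$, let $x^B$ be the vector supported on $B$ with sum one and $\bar v=y_B/(2K)$. By nondegeneracy, we can choose $K$ so large that $x^B$ is positive on $B$ for every feasible basis. At $x^B$, the scores of the units $j$ equal the reduced costs $c_j-h_j^Ty_B$ plus a common constant. If $B$ is not optimal for the linear program, then $x^B$ is not optimal for (P), and the SG algorithm frees exactly the units in $B$ and the entering index.

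Let $B'$ be the next basis. At $x^{B'}$, the gradient of (\ref{eq:schur}) is constant on $B'$ and strictly smaller at the leaving index. Hence $x^{B'}$ solves the restricted problem. Since (\ref{eq:schur}) is strictly concave in $\bar v$, any other solution has the same $\bar v$ and the same gradient. It is therefore supported on $B'$ and equals $x^{B'}$. Started at the point of the slack basis, the SG algorithm thus follows all $2^d-1$ pivots.
\end{proof}

With $n=k^2$, for instance, Algorithm 2 solves this problem in an expected $O(k^4\log k)$ iterations by Theorem \ref{thm:one}.

\end{document}
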